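# LOCALITY AND ALL-ORDER UNIVERSALITY OF WIDE CORRELATORS IN β-ENSEMBLES WITH POLYNOMIAL POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $1/N$-expansion of connected correlators in β-ensembles for every $\beta>0$. The potential is a non-critical polynomial, with one cut or with several cuts and fixed filling fractions. We construct a nonlinear change of the resolvent, independent of the potential, which makes the loop equation local to all orders. The new correlators change sign across the cuts and are determined by residues at the edges and at the zeros of the polynomial factor of the density. Their generating function factorizes into universal vertices joined by the leading two-level correlator. The vertex at an edge is a one-parameter deformation of the Witten–Kontsevich function.

## 1 Introduction

Ambjørn, Jurkiewicz and Makeenko [1] and Brézin and Zee [2] found that the wide two-level correlator of a one-cut unitary ensemble sees the potential only through the edges of the spectrum. Ambjørn, Chekhov, Kristjansen and Makeenko [3] extended this to all orders in $1/N$: each coefficient is a universal expression in the edges and in finitely many moments attached to them. The reason is locality. The coefficients change sign across the cuts and are singular only at the edges, so a local calculation fixes them [4, 5]. Equivalently, the model is a product of Witten–Kontsevich functions, one for each edge, joined by a Gaussian propagator [6, 7, 8]. This structure underlies the theory of Airy structures [9].

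Itoi [10] gave an all-order algorithm for the orthogonal and symplectic ensembles and obtained universality at the leading order. His loop equation contains the extra term $(2/\beta-1)\partial_zG$, and his algorithm has to remove spurious singularities at the zeros of the polynomial factor $M$ of the density. The extra term destroys locality. The coefficients are no longer odd, and they acquire poles where two arguments meet on opposite sheets. Later forms of the algorithm, now called refined topological recursion, integrate around whole cuts or take residues at these moving poles [11–14]. Kidwai and Osuga [13] identify the lack of abstract, that is local, loop equations as the main obstacle in the subject. Osuga [14, §1.2] lists the loss of localization, and with it of Airy structures, as a major open problem. Airy structures with arbitrary β are known for Whittaker vectors [15], but they are not attached to branch points.

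In this paper we show that locality holds for every β once the resolvent is replaced by the right field. We assume that the potential $V$ is a non-critical polynomial, and that the filling fractions are fixed if there are several cuts. Let $J$ be $V'/2$ minus the resolvent, and let $q=(2/\beta-1)/N$. We construct an invertible series
$$\varphi=J+\frac q2\,\frac{J'}{J}+\frac{q^2}{8}\Big(\frac{J'}{J^2}\Big)'+\cdots$$
which depends neither on $V$ nor on the number of cuts (Theorem 1), and we prove the following.

* The connected correlators of $\varphi$ are odd and, apart from the leading two-level term, have no moving poles. They obey a residue recursion at the edges and at the zeros of $M$ (Theorem 2).
* Their generating function is a Gaussian contraction of universal vertices, one at each of these points (Theorem 3).
* Consequently their coefficients are universal polynomials in local data. So are the terms of order $N^{-1},N^{-2},\dots$ of the free energy, up to constants of integration (Theorem 4).

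These statements concern the coefficients of the expansion. We claim nothing about its convergence, about critical potentials, or about the sum over filling fractions.

The field $\varphi$ comes from the square root of an automorphism of a free boson. That automorphism is a local version of the Liouville reflection [18], or of the Maulik–Okounkov $R$-matrix [19]. An expansion of this operator in local densities was proposed in [20]. The first correction in $\varphi$ is the familiar passage to the odd part of a WKB momentum, and the first correction to the loop equation has the shape of the Polchinski–Strominger term [21]. The new step is to construct the square root to all orders and to prove that it localizes the β-ensemble. The passage from local equations to a product formula then follows the pattern of the unitary case.

## 2 The loop equation

Let $V$ be a polynomial of degree $d+1\ge2$. The eigenvalue density is
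$$\mathcal Z_N^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-\frac{\beta N}{2}\sum_iV(\lambda_i)\Big).\tag{1}$$
We put
$$J(x)=\frac12V'(x)-\frac1N\sum_i\frac1{x-\lambda_i},\qquad q=\frac1N\Big(\frac2\beta-1\Big),\qquad h=\frac1{\beta N^2}.\tag{2}$$
Integration by parts along the vector field $\sum_i(x-\lambda_i)^{-1}\partial_{\lambda_i}$ shows that
$$\mathbb E\Big[\big(J(x)^2+qJ'(x)\big)\prod_{i=1}^nJ(x_i)\Big]+2h\sum_{i=1}^n\mathbb E\Big[\partial_{x_i}\frac{J(x)-J(x_i)}{x-x_i}\prod_{j\ne i}J(x_j)\Big]\tag{3}$$
is a polynomial in $x$ of degree at most $2d$. This is the loop equation.

Let $C_n(x_1,\dots,x_n)$ be the cumulants of $J$. For $n\geq2$ they are the wide correlators of [10], up to normalization. We treat $q$ and $h$ as independent variables of **weights** $1$ and $2$, so that weight $w$ means order $N^{-w}$. The symbol $O_w$ denotes terms of weight at least $w$.

Let $\Omega$ be the complement in $\mathbb C$ of $s$ disjoint cuts $[e_{2i-1},e_{2i}]$. A **regular expansion** is a sequence of symmetric series $C_n\in h^{n-1}\mathcal O(\Omega^n)[[q,h]]$ with three properties.

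* **(E1)** The moments formed from these cumulants satisfy the loop equation.
* **(E2)** The weight zero term of $C_1$ is $y(x)=M(x)\sqrt{\prod_j(x-e_j)}=\frac12V'(x)+O(1/x)$, where the polynomial $M$ has no zero on the cuts.
* **(E3)** The series $C_1-y$ and $C_n$, $n\ge2$, are holomorphic at infinity and $O(x^{-2})$ in each variable. Their integrals around each cut vanish.

Borot and Guionnet [16, 17] proved the following. Let $V$ be real and confining. Assume that it is non-critical: the equilibrium density is $|y|/\pi$ with $y$ as in (E2), and the effective potential attains its minimum only on the cuts. If $s=1$, then for every $\beta>0$ the cumulants of (1) have an asymptotic expansion to all orders, and it is a regular expansion. If $s>1$, the same holds when the numbers of eigenvalues in small neighbourhoods of the cuts are fixed, with fractions close to their equilibrium values. The errors are locally uniform along smooth families of such potentials.

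From now on we fix a regular expansion.

## 3 Large $N$ limit

Let $\Sigma$ be the compact Riemann surface of $y$, with first sheet $\Omega$. A bar denotes the exchange of sheets, and $f$ is called odd if $\bar f=-f$. Let $\mathsf B$ be the fundamental bidifferential of $\Sigma$ with zero periods around the cuts, and put
$$b(x,x')\,dx\,dx'=\mathsf B(x,x')-\mathsf B(x,\bar x').$$
The function $b$ is symmetric, is odd in each variable, and has the singularity $(x-x')^{-2}$ on the diagonal. For one cut it is
$$b(x,x')=\frac{xx'-\frac12(e_1+e_2)(x+x')+e_1e_2}{(x-x')^2\sqrt{(x-e_1)(x-e_2)}\sqrt{(x'-e_1)(x'-e_2)}}.$$

The lowest orders of the expansion are well known [4, 10]:
$$C_1=y+q\Big(\eta-\frac{y'}{2y}\Big)+O_2,\qquad C_2=h\Big(b-\frac1{(x-x')^2}\Big)+O_3.\tag{4}$$
The first formula defines $\eta$, and the weight one part of (3) says that $y\eta$ is a polynomial. Thus $\eta\,dx$ is the odd differential with residue $m/2$ at each zero of $M$ of multiplicity $m$ on the first sheet, with only simple poles over these zeros and infinity, and with period $\pi i$ around each cut. For the second formula, (3) says that $y(x)[C_2+h(x-x')^{-2}]$ is, at weight two, rational in $x$ with a finite pole only at $x'$. Together with (E3) and holomorphy on $\Omega$, this characterizes $hb$.

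We call the edges and the zeros of $M$ **special points**. At a special point $p$ we put $\xi=x-p$ and use the following conventions.

* At an edge, $k$ runs over $\frac12,\frac32,\dots$, and we set $m_p=0$, $k_p=\frac32$.
* At a zero of $M$ of multiplicity $m_p$, $k$ runs over $1,2,\dots$, and we set $k_p=m_p+1$.

Pairs $(p,k)$ are denoted by $\mu,\nu$. Near $p$ we expand
$$y=\sum_{k\ge k_p}y_{p,k}\xi^{k-1},\qquad \eta=\frac{m_p}{2\xi}+\sum_k\eta_{p,k}\xi^{k-1},\qquad b(x',x)=\sum_k\chi_{p,k}(x')\xi^{k-1}.\tag{5}$$
Here $y_{p,k_p}\neq0$. For $x$ near $p$ and $x'$ near $p'$ we write
$$b(x,x')=\delta_{pp'}b_p(x,x')+\sum_{k,l}B_{(p,k),(p',l)}\,\xi^{k-1}\xi'^{\,l-1},\qquad b_p=\sum_kk\,\xi^{-k-1}\xi'^{\,k-1}.\tag{6}$$
The kernel $b_p$ equals $\frac{\xi+\xi'}{2\sqrt{\xi\xi'}(\xi-\xi')^2}$ at an edge and $(\xi-\xi')^{-2}$ at a zero of $M$. The matrix $B$ is symmetric.

Let $\mathcal H$ be the space of odd meromorphic functions $f$ on $\Sigma$ such that $f\,dx$ has poles only over the special points, has no residues, and has zero periods around the cuts. An element of $\mathcal H$ is determined by its polar parts. The function $\chi_{p,k}$ lies in $\mathcal H$, and its only polar part is $k\xi^{-k-1}$ at $p$ (with the opposite one on the second sheet). Hence the $\chi_\mu$ form a basis of $\mathcal H$, and
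$$f(x_0)=\sum_p\operatorname*{Res}_{x=p}\Big(\int_p^xb(x_0,x')\,dx'\Big)f(x)\,dx,\qquad f\in\mathcal H.\tag{7}$$
All residues are taken in the $x$-plane. At an edge the integrand is a product of two odd functions and is single valued there.

## 4 Change of the field

### 4.1 Composite fields

Let $A_0=\mathbb C[J^{\pm1},J',J'',\dots]$, with the derivation $\partial J^{(k)}=J^{(k+1)}$. Elements of $A=A_0[[q,h]]$ are called **fields**. We use two gradings. The **degree** of $J^{(k)},q,h$ is $1,1,2$, and their **dimension** is $k+1,0,0$.

The contraction between two points is
$$\Gamma_{xx'}=h\sum_{k,l\geq0}\Big(\partial_x^k\partial_{x'}^l\frac1{(x-x')^2}\Big)\frac{\partial}{\partial J^{(k)}(x)}\frac{\partial}{\partial J^{(l)}(x')}.$$
Taylor expansion at $x=x'$ defines products $P_{(n)}Q$ by
$$e^{\Gamma_{xx'}}P(x)Q(x')=\sum_{n\in\mathbb Z}\frac{(P_{(n)}Q)(x')}{(x-x')^{n+1}}.\tag{8}$$
On polynomial fields this is the vertex algebra of a free boson [22]. At a given weight, and on fields involving a given finite set of the $J^{(k)}$, each product is a bidifferential operator in these variables. An identity between polydifferential operators which holds on polynomials also holds on $A_0$. So $A$ is a vertex algebra, weight by weight (compare [23]).

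We write $P\circ Q=P_{(-1)}Q$, which equals $PQ$ modulo $h$. We also put $\{P_\lambda Q\}=h^{-1}\sum_{n\ge0}\lambda^nP_{(n)}Q/n!$. This bracket does not lower weights. The standard rules are
$$\{J_\lambda P\}=\sum_k\lambda^{k+1}\frac{\partial P}{\partial J^{(k)}},\qquad\{P_\lambda\partial Q\}=(\lambda+\partial)\{P_\lambda Q\},\qquad\{Q_\lambda P\}=-\{P_{-\lambda-\partial}Q\},\tag{9}$$
$$\{P_\lambda\,Q_1\circ Q_2\}=\{P_\lambda Q_1\}\circ Q_2+Q_1\circ\{P_\lambda Q_2\}+h\int_0^\lambda\{\{P_\lambda Q_1\}_\tau Q_2\}\,d\tau.\tag{10}$$
Unless stated otherwise, automorphisms are $\mathbb C[[q,h]]$-linear and preserve all products. Put $T_\pm=J^2\pm qJ'$.

**Lemma 1.** *There is exactly one automorphism $U=1+O_1$ of $A$ with $UT_-=T_+$. Its part of weight $w$ is a differential operator of order at most $w$ in the variables $J^{(k)}$. It preserves both gradings, and $U=1$ at $q=0$.*

*Proof.* The field $K=UJ=J+O_1$ must satisfy
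$$K\circ K-q\,\partial K=T_+.\tag{11}$$
At weight $w$ this equation expresses $2JK_w$ through lower terms. It therefore has a unique solution $K=J+qJ'/J+O_2$, of degree $1$ and dimension $1$, and $K=J$ at $q=0$.

We claim that $\{K_\lambda K\}=\lambda$. Otherwise $\{K_\lambda K\}=\lambda+E(\lambda)+O_{w+1}$, where $E=\sum_jE_j\lambda^j\ne0$ has weight $w\geq1$. Let $\Theta$ denote the left side of (11). The rules (9) and (10) give successively
$$\{K_\lambda\Theta\}=2\lambda K-q\lambda^2+2JE(\lambda)+O_{w+1},$$
$$\{\Theta_\lambda K\}=2(\lambda+\partial)K+q\lambda^2+E^*(\lambda)+O_{w+1},\qquad E^*=-2\sum_j(-\lambda-\partial)^j(JE_j),$$
$$\{\Theta_\lambda\Theta\}=2(\partial+2\lambda)\Theta+\Big(\frac h3-q^2\Big)\lambda^3+2JE^*(\lambda)+O_{w+1}.\tag{12}$$
The same calculation with $J$ and $-q$ in place of $K$ and $q$ shows that $T_+$ satisfies (12) without the last two terms. Here we use that the central term is even in $q$. Since $\Theta=T_+$, we get $E^*=0$. But the top coefficient of $E^*$ in $\lambda$ is $\pm2J$ times that of $E$. This contradiction proves the claim.

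By the universal property of the free boson, $J\mapsto K$ extends to a homomorphism $U$ on polynomial fields. It satisfies $U(J^{(k)}P)=(\partial^kK)\circ UP$. The weight $j$ part of the operator $Q\mapsto(\partial^kK)\circ Q$ has order at most $\lfloor j/2\rfloor$, and its weight zero part is multiplication by $J^{(k)}$. By induction on $w$, every commutator $[U_w,J^{(k)}]$ has order at most $w-1$. So $U_w$ has order at most $w$.

These differential operators extend to $A_0$, and the homomorphism identities extend with them. The extension is $1+O_1$, hence invertible. It is the only extension, because $J\circ P=JP$ and $Q\mapsto K\circ Q$ is injective. ∎

At each weight $U^t$ is a polynomial in $t$. It is an automorphism for integer $t$, and hence for all $t$. Let $\sigma$ be the automorphism $J\mapsto-J$. We define
$$\Phi=U^{1/2},\qquad\varphi=\Phi J,\qquad\mathcal T=\Phi^{-1}T_+,\qquad R=U\sigma.$$

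**Theorem 1.** *(a) $RT_+=T_+$ and $R\varphi=-\varphi$.*

*(b) The field $\mathcal T$ is even in $J$ and even in $q$.*

*(c) $\varphi=J+\frac q2J'/J+\partial\Pi$, where the field $\Pi=O_2$ has degree $1$ and dimension $0$.*

*(d) The first terms are*
$$\Phi^{\pm1}J=J\pm\frac q2\frac{J'}J+\frac{q^2}8\Big(\frac{J'}{J^2}\Big)'+O_3,\qquad\mathcal T=J^2-\frac{q^2}4\Big(\frac{J'}J\Big)'+O_4.\tag{13}$$

*Proof.* Both $\sigma$ and the substitution $\iota:q\mapsto-q$ exchange $T_+$ and $T_-$. Uniqueness in Lemma 1 gives $\sigma U\sigma=\iota U\iota=U^{-1}$, and therefore $\sigma\Phi\sigma=\iota\Phi\iota=\Phi^{-1}$. Hence $R=\Phi\sigma\Phi^{-1}$ and $RT_+=UT_-=T_+$, which proves (a). Also $\sigma\mathcal T=\iota\mathcal T=\Phi T_-=\mathcal T$, which proves (b).

Since $\log U$ is odd in $q$, it equals $qD+O_3$. Here $D$ is the derivation of $A_0$ that commutes with $\partial$ and satisfies $DJ=J'/J$. This gives (d).

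For (c), note that $J_{(0)}=0$, so $\varphi_{(0)}=0$. By (9),
$$0=\varphi_{(0)}J=h\,\partial\frac{\delta\varphi}{\delta J},\qquad\frac{\delta}{\delta J}=\sum_k(-\partial)^k\frac{\partial}{\partial J^{(k)}}.$$
Let $\varphi_w$ be the part of weight $w\ge2$. Then $\delta\varphi_w/\delta J$ is constant and has degree $-w$ in the variables $J^{(k)}$, so it vanishes. Euler's identity gives $(1-w)\varphi_w\equiv J\,\delta\varphi_w/\delta J=0$ modulo total derivatives. ∎

### 4.2 Correlators of fields

Let $\Omega'$ be $\Omega$ without the zeros of $M$. To take the expectation $\mathbb E$ of a product of fields at points of $\Omega'$, we expand each field in powers of $J-y$ and its derivatives, and express the moments through the $C_n$. A moment of $r$ such factors is $O_r$, so the result is well defined. For distinct points we put
$$\langle P_1(x_1)\cdots P_n(x_n)\rangle=\mathbb E\Big[\exp\Big(\sum_{i<j}\Gamma_{x_ix_j}\Big)\prod_iP_i(x_i)\Big].\tag{14}$$
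In particular $\langle J(x_1)\cdots J(x_n)\rangle_c=C_n+\delta_{n2}h(x_1-x_2)^{-2}$. By correlators of $\varphi$ we always mean (14), with the contractions included. We need three properties.

* **(C1)** The Laurent expansion of (14) at $x_1=x_2$ is obtained by inserting (8). This is Wick's theorem: contractions with the other points commute with Taylor expansion.
* **(C2)** A connected $n$-point correlator is divisible by $h^{n-1}$. Indeed, a cumulant joining $r$ of the points carries $h^{r-1}$, and a contraction carries $h$.
* **(C3)** Fix a product $X$ of fields at points $x_1,\dots,x_n$. Each coefficient of the map $P\mapsto\langle P(x)X\rangle$ has the form
$$P\longmapsto\sum_{|\gamma|\le r}(\partial^\gamma P)(y,y',y'',\dots)\,c_\gamma,\qquad P\in A_0,\tag{15}$$
where $\partial^\gamma$ are partial derivatives in the $J^{(k)}$ and the $c_\gamma$ are meromorphic in $x\in\Omega$.

We call (15) a **jet functional at $y$**. It is determined by its values on polynomials, and its composition with a differential operator is again a jet functional.

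**Lemma 2.** *The series $\tilde C_n=\langle\varphi(x_1)\cdots\varphi(x_n)\rangle_c-\delta_{n2}h(x_1-x_2)^{-2}$ lie in $h^{n-1}\mathcal O(\Omega'^n)[[q,h]]$. If $\langle\ \rangle^\sim$ is defined by (14) from these cumulants, then*
$$\langle(\Phi P_1)(x_1)\cdots(\Phi P_n)(x_n)\rangle=\langle P_1(x_1)\cdots P_n(x_n)\rangle^\sim.\tag{16}$$

*Proof.* Since $\Phi$ is an automorphism, (C1) shows that the singular part of $\langle\varphi(x_1)\varphi(x_2)X\rangle$ at $x_1=x_2$ is $h(x_1-x_2)^{-2}\langle X\rangle$. So the $\tilde C_n$ have no poles on the diagonals. Divisibility is (C2).

Equation (16) holds by definition when all $P_i=J$. Taking Laurent coefficients extends it to polynomial fields. In each argument both sides are jet functionals at $y$, so it extends to all fields, one argument at a time. ∎

Taking $P_i=\Phi^{-1}J$ in (16) recovers the original correlators from those of $\varphi$. At each order this needs only derivatives, products, coincident points and division by $y$.

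## 5 Gaussian ensemble

We illustrate the change of field for $V=x^2/2$. Put $r=\sqrt{x^2-4}$. In our normalization the coefficients $G_0,G_1,G_2$ of [10] read
$$C_1=\frac r2+\frac q2\Big(\frac1r-\frac x{r^2}\Big)-\frac{2h+q^2(x^2+1-xr)}{r^5}+O_3.$$
The terms $-qx/(2r^2)$ and $q^2x/r^4$ are even in $r$. By (13), $\langle\varphi\rangle-C_1$ equals
$$\frac{qx}{2r^2}+\frac{q^2}2\Big(\frac1{r^2}-\frac x{r^3}\Big)'+\frac{q^2}4\Big(\frac x{r^3}\Big)'+O_3.$$
The even terms cancel in the sum, and
$$\langle\varphi(x)\rangle=\frac r2+\frac q{2r}-\frac{4h+q^2x^2}{2r^5}+O_3.$$
This is odd, as in the unitary ensemble. The next section proves that the cancellation occurs in every correlator and at every order.

## 6 Higher orders in the $1/N$-expansion

Fix a product $X$ of fields at distinct points $x_1,\dots,x_n\in\Omega'$. Put
$$\mathbb K_0=\mathbb C\big[x,(x-x_1)^{-1},\dots,(x-x_n)^{-1}\big],\qquad\mathbb K=\mathbb K_0[y,y^{-1}].$$
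The ring $\mathbb K$ is stable under $\partial_x$ and under the exchange of sheets. A **descendant** is a field $(T_+)_{(-j_1)}\cdots(T_+)_{(-j_r)}1$ with all $j_i\ge1$.

**Lemma 3.** *If $Q$ is a descendant, all coefficients of $\langle Q(x)X\rangle$ lie in $\mathbb K_0$.*

*Proof.* First let $Q=T_+$. Let $X'$ be $X$ with its internal contractions performed, and let $\delta_x$ be the derivation $J(x')\mapsto h(x-x')^{-2}$. Then
$$\langle T_+(x)X\rangle=\mathbb E\big[T_+(x)X'+2J(x)\delta_xX'\big]+\mathbb E\big[q\,\partial_x\delta_xX'+\delta_x^2X'\big].$$
The second expectation has coefficients in $\mathbb K_0$. By (3), so does the first when $X'$ is a product of factors $J(x_i)$. Differentiating (3) in the $x_i$ and merging points extends this to all polynomials in the $J^{(k)}(x_i)$. At a given weight only a Taylor polynomial of $X'$ contributes, so the case $Q=T_+$ follows.

Now multiply a coefficient of $\langle T_+(z_1)\cdots T_+(z_r)X\rangle$ by a high power of $\prod_{i<j}(z_i-z_j)\prod_{i,j}(z_i-x_j)$. By the first part, the result is a polynomial of bounded degree in each $z_i$ separately, and hence a polynomial. By (C1), successive Laurent coefficients at $z_r=x,\dots,z_1=x$ give $\langle Q(x)X\rangle$. They lie in $\mathbb K_0$. ∎

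The next lemma says that continuing any field through a cut applies the automorphism $R$ to it.

**Lemma 4.** *For every field $P$, the coefficients of $\ell(P)=\langle P(x)X\rangle$ lie in $\mathbb K$, and $\overline{\ell(P)}=\ell(RP)$.*

*Proof.* Put $t_k=\partial^k(J^2)$. Consider a jet functional at $y$ or at $-y$ whose $c_\gamma$ lie in an arbitrary $\mathbb K$-module. We claim that it vanishes if it vanishes on all monomials in the $t_k$.

The Jacobian of $(t_0,\dots,t_j)$ with respect to $(J,\dots,J^{(j)})$ is triangular with diagonal entries $2J$, so it is invertible over $A_0$. On fields involving only these variables, the functional can therefore be written as $\sum_\gamma(\partial_t^\gamma P)(\pm y,\pm y',\dots)\,c'_\gamma$. Testing on monomials $t^\gamma$ of increasing degree gives $c'_\gamma=0$. This proves the claim.

Modulo $q$ and $h$, the descendants are nonzero multiples of the monomials in the $t_k$, and every monomial occurs. So a power series in $q,h$ of jet functionals which kills all descendants is zero: apply the claim to a nonzero coefficient of lowest weight.

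Let $\mathbb M$ be the field of meromorphic functions on $\Omega$. By Lemma 3, the composition of $\ell$ with the projection $\mathbb M\to\mathbb M/\mathbb K$ kills all descendants. Hence $\ell$ takes values in $\mathbb K[[q,h]]$. Testing on monomials in the $J^{(k)}$ shows that its $c_\gamma$ lie in $\mathbb K$ too.

Thus $\bar\ell$ is a series of jet functionals at $-y$. So is $\ell R=\ell U\sigma$, by Lemma 1. These two series agree on descendants, because $R$ fixes descendants and the bar fixes $\mathbb K_0$. Hence they are equal. ∎

We subtract the leading terms and define
$$\omega_1=\langle\varphi\rangle-y-q\eta,\qquad\omega_2=\langle\varphi\varphi\rangle_c-hb,\qquad\omega_n=\langle\varphi\cdots\varphi\rangle_c\quad(n\ge3).$$
A term of weight $w$ in $\omega_n$ is said to have **level** $w-n$. By (4), (13) and (C2), all levels are at least $1$, and each level involves finitely many $n$. To each special point we attach a field and a function:
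$$(L_p,\gamma_p)=(\mathcal T,\,2y)\ \text{ at an edge},\qquad(L_p,\gamma_p)=(\Phi^{-1}J,\,1)\ \text{ at a zero of }M.$$

**Theorem 2.** *For every regular expansion the following hold.*

*(a) Every coefficient of $\omega_n$ lies in $\mathcal H^{\otimes n}$.*

*(b) The correlator $\langle L_p(x)J(x_1)\cdots J(x_n)\rangle^\sim$ is holomorphic at $x=p$.*

*(c) Write its connected part as $\gamma_p(x)\,\omega_{n+1}(x,x_1,\dots,x_n)+\rho_p(x,x_1,\dots,x_n)$. Then*
$$\omega_{n+1}(x_0,x_1,\dots,x_n)=-\sum_p\operatorname*{Res}_{x=p}\frac{\int_p^xb(x_0,x')\,dx'}{\gamma_p(x)}\,\rho_p(x,x_1,\dots,x_n)\,dx,\tag{17}$$
*and this is a recursion on the level.*

*Proof.* (a) Let $X=\varphi(x_1)\cdots\varphi(x_n)$, with $n\geq0$. By Lemma 4 and $R\varphi=-\varphi$, the coefficients of $\langle\varphi(x)X\rangle_c$ are odd elements of $\mathbb K$. By Lemma 2, $\omega_{n+1}$ has no pole at $x=x_i$ on the first sheet. Being odd, it has none on the second sheet either.

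Theorem 1(c) gives
$$\langle\varphi(x)X\rangle_c=\langle J(x)X\rangle_c+\delta_{n0}\frac{qy'}{2y}+f'(x),\qquad f(x)=\Big\langle\Big(\frac q2\log\frac Jy+\Pi\Big)(x)\,X\Big\rangle_c.\tag{18}$$
The logarithm is expanded in powers of $J-y$, so $f$ is single valued and meromorphic on $\Omega$. Hence $f'$ has no periods and no residues.

At infinity, the weight $w$ part of $\Pi$ evaluated at $J=y$ is $O(x^{-(w-1)(d+1)})$. Each factor of $J-y$, or of one of its derivatives, in the Taylor expansion gains a further $O(x^{-d-2})$. Therefore
$$f=O(x^{-d-2}),\quad\text{except that the weight two term for }n=0\text{ is }O(x^{-d-1}).\tag{19}$$

For $n\ge1$, the term $\langle J(x)X\rangle_c$ is a combination of the $C_r(x,\dots)$ with $r\ge2$, of the functions $(x-x_i)^{-2}$, and of their derivatives in the other variables. The coefficients do not depend on $x$. By (E3) it is $O(x^{-2})$, has zero periods, and is holomorphic at the zeros of $M$. For $n=0$ the same holds for $C_1-y$.

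So each coefficient of $\omega_{n+1}$ lies in $\mathcal H$ as a function of $x$. The space $\mathcal H$ is a countable union of finite-dimensional subspaces. By Baire's theorem and analytic continuation, one of them serves for all $x_1,\dots,x_n$. Symmetry now gives (a).

(b) By (16), the correlator equals $\langle T_+(x)X\rangle$ at an edge and $\langle J(x)X\rangle$ at a zero of $M$. The first is holomorphic at $p$ by Lemma 3. The second is holomorphic there because the $C_r$ are holomorphic on $\Omega$.

(c) By (b), the differential $(\omega_{n+1}+\rho_p/\gamma_p)\,dx$ has no pole on $\Sigma$ at $p$. So (17) follows from (7).

The connected correlator in (c) is a sum of products of blocks, each with at least one leg on $L_p$. A block is an $\omega_r$ or one of the known terms $q\eta$, $hb$, $h(b-(x-x')^{-2})$, to which we give level zero. Consider a term of total weight $w$ that uses the weight $j$ part of $L_p$ and has $g$ legs on it. The levels of its blocks add up to $w-n-j-g$. So a block $\omega_r$ of level $w-n-1$ or more occurs only for $j=0$ and $g=1$. That is the term $\gamma_p\omega_{n+1}$. ∎

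At $q=0$ the zeros of $M$ do not contribute and (17) is the unitary recursion of [5].

## 7 Universal vertices

### 7.1 The product formula

By Theorem 2(a) there are symmetric coefficients $F_{\mu_1\cdots\mu_n}$ such that
$$\omega_n=h^n\sum F_{\mu_1\cdots\mu_n}\chi_{\mu_1}(x_1)\cdots\chi_{\mu_n}(x_n).$$
We collect them in
$$F(v)=\sum_{n\ge1}\frac1{n!}\sum F_{\mu_1\cdots\mu_n}v_{\mu_1}\cdots v_{\mu_n}.\tag{20}$$
Give each $v_\mu$ weight $1$, and write $\partial_\mu=\partial/\partial v_\mu$. Let $\mathcal R$ be the ring of series $\sum_{w\ge w_0}Z_w$, where $Z_w$ is a polynomial of weight $w$ in $q$, $h^{\pm1}$ and the $v_\mu$. The weight of a term of $F$ is its level, so $e^F\in\mathcal R$ and $e^F=1+O_1$.

At a special point $p$, whose label we drop from the indices, consider the operator
$$\hat J=y+\frac{qm_p}{2\xi}+\sum_k\big(v_k\,\xi^{k-1}+hk\,\xi^{-k-1}\partial_k\big).$$
We define
$$\hat L_p(x)=\ :\!\Big[\exp\Big(\frac h2\sum_{i,j\ge0}b_p^{ij}(x)\frac{\partial^2}{\partial J^{(i)}\partial J^{(j)}}\Big)L_p\Big]_{J=\hat J}\!:\,,\tag{21}$$
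where $b_p^{ij}=\partial_x^i\partial_{x'}^j[b_p-(x-x')^{-2}]_{x'=x}$. The bracket is expanded in powers of $\hat J-y$, and the colons put every $v_k$ to the left of every $\partial_l$. For $Z\in\mathcal R$, each weight of $\hat L_pZ$ is a Laurent series in $\xi$. Only integer powers occur at an edge, by Theorem 1(b).

The **local equation** is
$$\big[\hat L_p(x)Z\big]_-=0,\tag{22}$$
where $[\ ]_-$ keeps the negative powers of $\xi$. It makes sense for any formal germ $y=\sum_{k\geq k_p}y_k\xi^{k-1}$ with $y_{k_p}\ne0$, and it involves no other data.

**Theorem 3.** *(a) For every such germ, (22) has a unique solution $Z_p\in\mathcal R$ in the variables $v_k$ with $Z_p|_{v=0}=1$. The series $h\log Z_p$ is a power series in $q,h,v$. Its coefficients are polynomials in $1/y_{k_p}$ and the $y_k$ which depend only on $k_p$. For $k\ge k_p$, the series $(\partial/\partial y_k-\partial_k)\log Z_p$ is independent of $v$.*

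*(b) At an edge, $Z_p$ is even in $q$, and at $q=0$ it is the normalized Witten–Kontsevich function with rescaled and shifted times. At a zero of $M$, $Z_p=1$ at $q=0$.*

*(c) For every regular expansion,*
$$e^{F(v)}=c\,\exp\Big(\frac h2\sum_{\mu,\nu}B_{\mu\nu}\partial_\mu\partial_\nu+q\sum_\mu\eta_\mu\partial_\mu\Big)\prod_pZ_p,\tag{23}$$
*where $c$ is independent of $v$ and is fixed by $F(0)=0$.*

The last assertion of (a) means that there is a single vertex for each type of special point. The germ of $y$ only selects the point at which it is expanded.

*Proof.* **Step 1: uniqueness.** Up to terms without negative powers of $\xi$,
$$\hat L_p=\gamma_p\sum_khk\,\xi^{-k-1}\partial_k+(\text{terms raising the weight by at least }2).$$
At a zero of $M$ this uses the cancellation of $qm_p/2\xi$ against the pole of $-qy'/2y$. The map $f\mapsto[\gamma_pf]_-$ is triangular and injective on the span of the $\xi^{-k-1}$. So (22) implies equations
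$$h\,\partial_kZ=H_kZ,\tag{24}$$
where $H_k$ is a normally ordered series in $q,h,v,h\partial$ which raises the weight by at least $2$.

Suppose that a solution vanishes at $v=0$. By (24) its part of lowest weight is independent of $v$, hence zero. So a solution is determined by its value at $v=0$. The same argument applies to the joint system for all $p$.

**Step 2: equations for $e^F$.** Define $\check L_p$ by (21), with $b$ in place of $b_p$ and with
$$\check J=y+q\eta+\sum_kv_{p,k}\,\xi^{k-1}+h\sum_\mu\chi_\mu(x)\partial_\mu$$
in place of $\hat J$. Expand $\langle L_p(x)J(x_1)\cdots J(x_n)\rangle^\sim$ into blocks as in the proof of Theorem 2. Consider the terms in which no $x_i$ is replaced by $y+q\eta$ and no two of the $x_i$ are paired by $hb$. Their sum is
$$\prod_{i=1}^n\Big(h\sum_\mu\chi_\mu(x_i)\partial_\mu\Big)\,\check L_p(x)\,e^F\Big|_{v=0}.\tag{25}$$
Indeed, the derivatives that fall on $e^F$ produce all products of blocks $\omega_r$, by (20). A derivative that falls on a variable $v_{p,k}$ in $\check L_p$ produces a pairing $hb(x_i,x)$, by (5). The exponential in (21) produces the pairings within $L_p$.

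The remaining terms are expressions (25) with fewer points, multiplied by factors independent of $x$. By Theorem 2(b) and induction on $n$, (25) has no negative powers of $\xi$. Since the $\chi_\mu$ are linearly independent,
$$\big[\check L_p(x)e^F\big]_-=0\quad\text{for all }p.\tag{26}$$

**Step 3: factorization.** Let $S$ be the exponential operator in (23). It preserves weights and is invertible on $\mathcal R$. It commutes with the $\partial_\mu$, and
$$Sv_\mu S^{-1}=v_\mu+q\eta_\mu+h\sum_\nu B_{\mu\nu}\partial_\nu.$$
By (5) and (6), $S\hat JS^{-1}=\check J$. Restoring the normal order is governed by
$$e^{a\cdot(v+hB\partial)}=e^{\frac h2a\cdot Ba}\,e^{a\cdot v}\,e^{h\,a\cdot B\partial}.$$
By (6), the first factor on the right changes $b_p$ into $b$ in (21). Hence $S\hat L_pS^{-1}=\check L_p$, and $Z=S^{-1}e^F$ solves (22) for all $p$.

Put $c=Z|_{v=0}=1+O_1$. Let $Z_p$ be $Z/c$ with the variables of all other special points set to zero. The operator $\hat L_p$ involves only the variables of $p$, so $Z_p$ solves (22). Then $Z$ and $c\prod_pZ_p$ solve the joint system and agree at $v=0$. They are equal by Step 1. This proves (c), and it proves existence in (a) for every germ that occurs in a regular expansion.

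**Step 4: arbitrary germs.** Treat the $y_k$ as indeterminates. Define $Z$ weight by weight from
$$h\sum_kv_k\partial_kZ=\sum_kv_kH_kZ,\qquad Z|_{v=0}=1.$$
The sums are finite at each weight, because the poles have bounded order. The coefficients of $Z$ are polynomials in $1/y_{k_p}$ and the $y_k$. Equation (22) for this $Z$ is therefore a collection of polynomial identities, each in finitely many of these variables. They hold for the germs of Step 3. By homogeneity in the degree, they also hold for nonzero multiples of these germs.

Let $M$ be any polynomial which is positive on $\mathbb R$, and put $y=M\sqrt{x^2-4}$. Rescale $M$ so that $|y|/\pi$ has mass one on $[-2,2]$, and let $V'/2$ be the polynomial part of $y$. Then $V$ is confining and non-critical with one cut, so [16] provides a regular expansion.

In this way we obtain, up to scale, every finite real jet with positive leading coefficient at the edge $2$. We also obtain every finite complex jet with a zero of given order at the point $i$. To see this, add a large multiple of $(x-2)^{2r}$, respectively $(x^2+1)^r$, to a real interpolating polynomial, with $r$ large. These jets are Zariski dense, so the identities hold for all germs.

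By (24), $\partial_k(h\log Z)=Z^{-1}H_kZ$. The right side is a series in $q,h,v$ and the derivatives of $h\log Z$. Induction on the weight shows that $h\log Z$ contains no negative powers of $h$. The operator $\partial/\partial y_k-\partial_k$ commutes with $\hat L_p$, so by Step 1 it multiplies $Z$ by a factor independent of $v$. This proves (a).

Finally, evenness in $q$ follows from Theorem 1(b) and uniqueness. At $q=0$ we have $\mathcal T=J^2$, and (22) at an edge is the system of Virasoro constraints of [24]. At a zero of $M$ it reduces to $\partial_kZ=0$. This proves (b). ∎

Equations (24) have the normal form of an Airy structure [9], with operators that need not be quadratic. Theorem 3(a) says that they are compatible. Taking the logarithm of (23) gives the all-order form of universality.

**Corollary.** *In a regular expansion, each coefficient of $F_{\mu_1\cdots\mu_n}$ is a polynomial in the $1/y_{p,k_p}$ and in finitely many of the $y_\mu$, $\eta_\mu$, $B_{\mu\nu}$. For given indices and order, this polynomial depends only on the number of edges and on the multiplicities of the zeros of $M$.*

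The first terms of the vertices follow from (13) and (22). At an edge,
$$h\log Z_p=-\frac{v_{1/2}^3}{3y_{3/2}}-\frac{h+q^2}{24}\Big(\frac{v_{3/2}}{y_{3/2}}-\frac{3y_{5/2}v_{1/2}}{y_{3/2}^2}\Big)+O_4.$$
At a simple zero of $M$,
$$h\log Z_p=-\frac{qv_1^2}{4y_2}-\frac{q^2}8\Big(\frac{v_2}{y_2}-\frac{2y_3v_1}{y_2^2}\Big)+O_4.$$
So the zeros of $M$ do contribute when $\beta\ne2$.

For example, suppose that all zeros $\zeta$ of $M$ are simple. By (16) and (23), the weight three term of the two-level correlator $C_2(x,x')$ is
$$-qh\Big[\partial_x\frac{b(x,x')}{2y(x)}+\partial_{x'}\frac{b(x,x')}{2y(x')}+\sum_e\frac{2\eta_{e,1/2}}{y_{e,3/2}}\chi_{e,1/2}(x)\chi_{e,1/2}(x')+\sum_\zeta\frac{b(x,\zeta)b(x',\zeta)}{2y'(\zeta)}\Big],$$
where $e$ runs over the edges. The first two terms come from $\Phi^{-1}$ and carry the whole moving pole at $x'=\bar x$. The last term cancels their spurious poles at the zeros of $M$.

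### 7.2 The free energy

Write $F_\mu^{(w)}$ for the part of $F_\mu$ of weight $w$ in $q$ and $h$, and similarly for $F_{\mu\nu}$.

**Theorem 4.** *Let $V_t$ be a smooth family of real, confining, non-critical polynomial potentials of the same degree. If there are several cuts, let the filling fractions be fixed as in Section 2 and independent of $t$. For every $\beta>0$ and $w\ge1$, the term of order $N^{-w}$ in $\frac d{dt}\log\mathcal Z_N$ is*
$$\frac d{dt}\Big(-\frac1w\sum_\mu y_\mu F_\mu^{(w)}\Big).$$

*Proof.* A dot denotes $d/dt$ at fixed $x$. Put $I[f]=\frac1{4\pi i}\oint\dot V(x')f(x')\,dx'$, taken over a circle that encloses the cuts and all other points involved. Differentiation of (1) gives
$$\frac d{dt}\log\mathcal Z_N=\frac1hI[C_1],\qquad\frac d{dt}\langle P(x)\rangle=\frac1hI\big[\langle J(\cdot)P(x)\rangle_c\big].\tag{27}$$
In the second formula the contraction accounts for the explicit dependence of $J$ on $V$. For polynomial $P$ it is an exact identity, which passes to the coefficients because the expansion is uniform in $t$. It extends to all fields because both sides are jet functionals.

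For $P=J$, its weight zero part is $\dot y(x)=I[b(\cdot,x)]$. Hence $I[\chi_\mu]=u_\mu$, where the $u_{p,k}$ are defined by $\dot y=\sum_ku_{p,k}\xi^{k-1}$. By (18) and (19), we may replace $J$ by $\varphi$ under $I$ in the second formula of (27), and at weights $w\geq1$ in the first. So the term of order $N^{-w}$ in $\frac d{dt}\log\mathcal Z_N$ is $\sum_\mu u_\mu F_\mu^{(w)}$. Moreover, at weights three and higher,
$$\dot\omega_1=h\sum_{\mu,\nu}\chi_\mu F_{\mu\nu}u_\nu.\tag{28}$$

Next consider $\mathcal E=\sum_\mu(y_\mu+v_\mu)\partial_\mu+q\partial_q+2h\partial_h$. It satisfies $[\mathcal E,\check J]=\check J$. Since $L_p$ is homogeneous in the degree, $[\mathcal E,\check L_p]$ is a multiple of $\check L_p$. So $\mathcal Ee^F$ solves (26). By Steps 1 and 3 above, it equals $e^F$ times a factor independent of $v$. Differentiating $\mathcal EF$ at $v=0$ gives
$$\sum_\nu y_\nu F^{(w)}_{\mu\nu}=-(w+1)F^{(w)}_\mu.\tag{29}$$

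Finally,
$$h\sum_\mu y_\mu F_\mu=\sum_p\operatorname*{Res}_{x=p}\Big(\int_p^xy\Big)\omega_1\,dx.$$
We write the residues as integrals over small circles which do not depend on $t$. If a multiple zero of $M$ splits, one circle encloses all its pieces. The constants of integration do not matter there, since $\omega_1$ has no residues. Differentiating under the integrals and using (28) and (29), we obtain
$$\frac d{dt}\sum_\mu y_\mu F_\mu^{(w)}=\sum_\mu u_\mu F_\mu^{(w)}+\sum_{\mu,\nu}y_\mu F^{(w)}_{\mu\nu}u_\nu=-w\sum_\mu u_\mu F_\mu^{(w)}.$$
This is the assertion. ∎

## 8 Summary

We have considered β-ensembles with a non-critical polynomial potential and fixed filling fractions. For these ensembles, all the non-locality caused by the derivative term of the loop equation is contained in one universal change of field. After this change the correlators are odd, and their higher-order terms are determined by residues at fixed points. The whole $1/N$-expansion is built from a deformed Witten–Kontsevich function at each edge and a second kind of vertex at each zero of $M$, joined by the leading two-level correlator. This extends the all-order universality of the unitary ensemble to the orthogonal and symplectic ensembles and to every $\beta>0$. We have not found an intersection-theoretic meaning or an integrable hierarchy for the deformed edge function.
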